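# A Polynomial-Time Approximation Scheme for Multi-Asset Stochastic Control with Bounded Prices and a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study multistage stochastic linear problems with any number of assets and periods, continuous decisions, and shortfalls charged at bounded prices. The exogenous process has finite support but is otherwise arbitrary. It is accessed through a simulator that can continue any history. We give an algorithm that earns as much in expectation as any policy that pays a fee of $\varepsilon$ per unit of normalized activity, up to an additive term $\varepsilon\kappa$ times total capacity. Each decision variable takes $\kappa^{-O(\varepsilon^{-1}\log(1/\varepsilon))}$ simulations in expectation, whatever the horizon, the number of assets and the dimension of the information. For fixed $\varepsilon$ and inverse polynomial $\kappa$, the expected time is polynomial. We also prove that $2^{\Omega(1/\varepsilon)}$ simulations are necessary for $\kappa=\varepsilon^3$, so the exponent is then optimal up to logarithmic factors.

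## I. Introduction

We consider the problem of acquiring, converting and selling many types of assets over a finite horizon. Prices, demands and yields are driven by an exogenous process whose distribution is unknown and whose state may be too large to list. Examples include forward purchasing of components, inventory networks and network revenue management.

Nascimento and Powell [1] solved the concave *single* asset case with an approximate dynamic programming algorithm that converges almost surely to an optimal policy (see also [2]). Their aim was provable optimality in spite of the curse of dimensionality. Their algorithm keeps one scalar value function for every information state, so it depends on there being one asset and on information states recurring. We ask what can be guaranteed in bounded time when both conditions fail.

The established methods each keep one source of exponential growth or add a structural assumption. Regret bounds for pure exploitation with linear features [3] require conditions on the features and grow with the number of information states. Dual dynamic programming [4]–[6] stores a value function for each period or information state, and so needs independent or low-dimensional information. Sampling methods that allow arbitrary dependence [7], [8] are polynomial only for a fixed number of periods. For single-item inventory with correlated demands, cost balancing gives a factor of two [9].

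Three papers are closer to this one. Goldberg and Chen [10] solve arbitrary bounded optimal stopping problems to accuracy $\varepsilon$ with $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ simulations, where $T$ is the horizon. That is the case of one unit of one asset. Zhang and Jaillet [11] and Cetin et al. [12] run a gradient method on the entire scenario tree and evaluate it only where needed. The bounds in [11] involve radii and gradient norms that generally grow with the problem. The guarantee in [12], for sparse packing problems, is an additive error $\varepsilon T$. Such bounds say little when a good policy uses only a small part of its many opportunities.

Our main contribution is an approximation scheme whose error is proportional to the activity that the competing policy *actually uses*, together with a lower bound on its exponent. The setting is that of the abstract: continuous decisions, bounded prices, finite support and a conditional simulator.

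- For linear problems, the scheme runs in polynomial expected time for every fixed $\varepsilon$ (Theorems 1 and 2). When price ratios are bounded, it gives multiplicative guarantees, up to a small additive term, for inventory networks and sparse packing problems.
- For arbitrary concave objectives with bounded marginal values, quasi-polynomially many simulations suffice (Theorem 3).
- Every algorithm with this guarantee needs $2^{\Omega(1/\varepsilon)}$ simulations on some problems of size polynomial in $1/\varepsilon$ (Theorem 4). In particular, there is no fully polynomial scheme.

Evaluating an iterative method only where needed is an idea from sublinear algorithms [13], used for scenario trees in [11], [12]. Its cost is exponential in the number of iterations. A polynomial bound therefore calls for logarithmically many iterations, each consulting a bounded expected number of earlier values.

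For the iteration count we build on Sherman's area-convex regularizer [14], [15] and on primal-dual extrapolation [16]. We develop a single-loop version in which every update is a sample average and all sampling errors are absorbed by the fee. The samples are produced by level-by-level rejection, in the spirit of [17]. The lower bound combines Shamir's secret sharing [18] with the soundness argument of the sum-check protocol [19].

Section II defines the problem class and Section III gives applications. Section IV presents the algorithm, which is analyzed in Section V. Section VI proves the lower bound, and Section VII concludes.

## II. The Problem Class

The exogenous process $W_1,\dots,W_T$ has finite support. No bound below depends on the size of that support. A *history of date $t$* is a realization of $(W_1,\dots,W_t)$. A history of date $T$ is a *scenario*, written $\omega$.

There are $n$ *activities* and $m$ *rows*. The level $x_i$ of activity $i$ is chosen at date $t(i)\in\{0,\dots,T\}$. It must lie in $[0,u_i]$, where the finite bound $u_i$ is known at that date. A *policy* $x$ specifies each $x_i$ as a function of the history of date $t(i)$. The scenario determines a contribution vector $c\in\mathbb R^n$ and an input-output matrix $A\in\mathbb R^{m\times n}$. The objective is to maximize

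$$F(x)=\mathbb E\Big[c\cdot x-\sum_{j=1}^m (Ax)_j^+\Big].$$

Typically a row is the balance of one asset in one period. Then $A_{ji}$ is the net amount consumed by activity $i$, valued at the price of covering a shortfall. Surpluses are discarded at no cost, and carrying stock forward is an activity. Section III adds exogenous supplies and demands.

We assume bounded prices, and choose the unit of each activity so that in every scenario

$$|c_i|+\sum_j|A_{ji}|\le 1. \tag{1}$$

The *volume* of a policy is $\mathrm{Vol}(x)=\mathbb E\sum_i x_i$. The *total capacity* is $U=\mathbb E\sum_i u_i$.

One *simulation* takes a history and returns an independent scenario from the conditional distribution, together with its data $(c,A,u)$. This is stronger than the independent sample paths used in [1], and some strengthening is necessary. For example, let $W_1$ be a uniform label from a huge set. Let the sign of a profit, revealed after the decision, be an unknown function of that label. Independent paths then say almost nothing about the label that actually occurs.

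Given $\varepsilon\in(0,1/2]$ and $\kappa\in(0,1/3]$, we seek a randomized policy $\bar x$ such that

$$\mathbb E F(\bar x)\ \ge\ F(x)-\varepsilon\,\mathrm{Vol}(x)-\varepsilon\kappa U\qquad\text{for every policy }x. \tag{2}$$

The outer expectation is over the algorithm's random draws. Time is counted in simulations, comparisons of histories and operations on real numbers.

## III. Applications

In natural units, the applications have the form

$$F(x)=\mathbb E\Big[c\cdot x-\sum_j P_j\,(Hx-b)_j^+\Big], \tag{3}$$

with random $c$, $H$, $b$ and $P\ge0$. We assume known constants $L_i>0$ and $\bar U$ such that

$$|c_i|+\sum_jP_j|H_{ji}|\le L_i,\qquad \mathbb E\Big[\sum_iL_iu_i+2\sum_jP_j|b_j|\Big]\le\bar U .$$

For $\eta\in(0,1/2]$ and $\delta>0$, Corollary 1 in Section V gives a policy with

$$\mathbb EF(\bar x)\ge F(x)-\eta\,\mathbb E\sum_iL_ix_i-\delta\qquad\text{for every policy }x. \tag{4}$$

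For fixed $\eta$, its expected time is polynomial in $T$, $m$, $n$ and $\bar U/\delta$. The exogenous quantities below may be correlated in any way, across assets and over time.

### A. Forward Contracts on Many Assets

In each period, a firm buys contracts for any number of components, subject to purchase limits. At date $T$ it observes demands and assembles products. Product $p$ requires a fixed nonnegative integer amount of each component, with $s_p\ge1$ units in total. Purchase prices and unit revenues lie in $[0,L]$.

Use one row per component, with shortfall price $L$. A unit of shortfall can be removed by giving up at most one unit of product. The best feasible assembly at date $T$ therefore earns at least the penalized objective.

Take $L_i=2L$ for purchases and $L_i=2Ls_p$ for product $p$. By (4), the loss against any feasible policy that buys $Q$ units in total is at most $4\eta L\,\mathbb EQ+\delta$. This bound involves neither the horizon nor the number of components.

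### B. Inventory Networks

Consider any number of items and locations, with capacities, lead times, random yields and perishability. The activities are ordering, producing, shipping and holding. Assume that any shortfall can be covered at an emergency price $P_j$ and that disposal is free. Assume also that every activity costs at least $1$ per unit and has $L_i\le\rho$.

Then $\mathbb E\sum_iL_ix_i$ is at most $\rho$ times the expected cost of $x$. Taking $\eta=\varepsilon/\rho$ gives expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$. The time is polynomial for fixed $\varepsilon$ and $\rho$.

### C. Network Revenue Management

Resources have known capacities $b_j$. Each request reveals a unit revenue in $[1,\rho]$ and a set of at most $s$ resources, each of which it uses at unit rate. Requests may be accepted fractionally, and capacities must never be exceeded.

Take $P_j=\rho$ and $L_i=\rho(1+s)$. Accept the largest amount $x_i'\le\bar x_i$ that still fits. Charge any reduction to a resource that the request uses and that is then full. The reductions charged to a full resource $j$ total at most $(H\bar x-Hx')_j=(H\bar x-b)_j$. Hence $x'$ earns at least $F(\bar x)$.

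Taking $\eta=\varepsilon/(\rho(1+s))$ gives a feasible policy with expected revenue at least $(1-\varepsilon)\mathrm{OPT}-\delta$. The time is polynomial for fixed $\varepsilon$, $\rho$ and $s$.

## IV. The Algorithm

We first describe the algorithm as though it ran on the whole scenario tree. Iteration $k$ has a policy $x^k$ and a price $y_j^k(\omega)\in[0,1]$ for every row and scenario. The gross and net flows through row $j$ are

$$w_j^k=\sum_i|A_{ji}|\,x_i^k,\qquad e_j^k=\sum_iA_{ji}\,x_i^k .$$

Let $\Pi$ denote projection onto $[0,1]$, and set

$$\theta=\varepsilon/3,\qquad B=\lceil 900/\varepsilon^2\rceil,\qquad N=\lceil 78\,\varepsilon^{-1}\ln(1/\kappa)\rceil .$$

Every draw below uses fresh randomness.

> **STEP 0.** Set $x^0=x^1=\kappa u$, $y^0=0$ and $k=1$.
>
> **STEP 1 (prices).** For each scenario and each row $j$, draw $B$ activities independently, with probabilities $|A_{ji}|x_i^k/w_j^k$. Average the $B$ numbers
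> $$\frac{x_i^{k-1}}{x_i^k}\,y_j^{k-1}+\operatorname{sgn}A_{ji},$$
> and apply $\Pi$ to obtain $y_j^k$. If $w_j^k=0$, set $y_j^k=0$. If $k=N$, stop and return $\bar x=\frac1N\sum_{k=1}^Nx^k$.
>
> **STEP 2 (sample slopes).** For each activity $i$ and each history $h$ of date $t(i)$, do the following $B$ times. Simulate a scenario from $h$. In that scenario, select row $j$ with probability $|A_{ji}|$, or no row with the remaining probability. Record
> $$c_i-(\operatorname{sgn}A_{ji})\,(2y_j^k-y_j^{k-1})-\tfrac12\big((y_j^k)^2-(y_j^{k-1})^2\big),$$
> or just $c_i$ if no row was selected. Let $\hat g_i^k(h)$ be the average.
>
> **STEP 3 (activities).** Set
> $$x_i^{k+1}=\min\big\{u_i,\ x_i^k\exp\big((\hat g_i^k-\theta)/36\big)\big\}.$$
> Increase $k$ by one and return to Step 1.

The recorded numbers have absolute value at most $7/2$. Therefore

$$\tfrac12x_i^{k-1}\le x_i^k\le 2x_i^{k-1}. \tag{5}$$

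In particular, $x_i^k=0$ exactly when $u_i=0$. We omit such activities from all sums.

To make a decision, we compute only the values on which it depends. Three recursive routines do this.

- $\mathrm{Level}(i,h,k)$ returns $x_i^0(h),\dots,x_i^k(h)$. For $k\ge2$ it calls $\mathrm{Level}(i,h,k-1)$. It then performs Steps 2 and 3 of iteration $k-1$, using at most $B$ calls to $\mathrm{Price}$ with index $k-1$.
- $\mathrm{Price}(j,\omega,k)$ returns $y_j^0(\omega),\dots,y_j^k(\omega)$. For $k\ge1$ it calls $\mathrm{Price}(j,\omega,k-1)$. It then performs Step 1, using $B$ calls to $\mathrm{Draw}(j,\omega,k)$ and $B$ calls to $\mathrm{Level}$ with index $k$.
- $\mathrm{Draw}(j,\omega,k)$ returns an activity with probability proportional to $|A_{ji}|x_i^k$. For $k=1$ it samples directly from the known weights $|A_{ji}|u_i$. For $k\ge2$ it obtains a proposal $i$ from $\mathrm{Draw}(j,\omega,k-1)$ and calls $\mathrm{Level}$ for that activity with index $k$. It accepts with probability $x_i^k/(2x_i^{k-1})$, and otherwise repeats.

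By (5), the acceptance probability lies in $[1/4,1]$, and the accepted activity has exactly the required distribution. Thus a row can be sampled without evaluating all the activities that enter it.

The results of $\mathrm{Level}$ and $\mathrm{Price}$ are stored and reused throughout the horizon. Each call to $\mathrm{Draw}$ uses fresh randomness. At date $t(i)$, with observed history $h$, we call $\mathrm{Level}(i,h,N)$ and implement $\bar x_i(h)$.

Making random draws when they are first needed does not change their joint distribution. The implemented decisions are therefore distributed exactly as those of the whole-tree algorithm, whose draws are independent of the real scenario.

## V. Convergence Analysis

In this section, $\mathbb E$ averages over both the real scenario and the algorithm's draws. Write $\langle a,b\rangle=\mathbb E\sum_ia_ib_i$ and $\Delta a^k=a^k-a^{k-1}$. Absolute values and squares of vectors and matrices are taken entrywise. In each scenario, define

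$$v^k=c-A^{\top}y^k,\qquad \chi^k=\tfrac12|A|^{\top}\big((y^k)^2-(y^{k-1})^2\big),\qquad g^k=v^k+\Delta v^k-\chi^k .$$

Given the draws preceding Step 2, the mean of $\hat g_i^k(h)$ is the conditional mean of $g_i^k$ given $h$. We also use

$$V_k=\mathbb E\sum_ix_i^k,\qquad D_k=\mathbb E\sum_i\frac{(\Delta x_i^k)^2}{x_i^{k-1}},\qquad S_k=\mathbb E\sum_jw_j^{k-1}(\Delta y_j^k)^2 .$$

Note that $V_1=\kappa U$ and $D_1=0$. By (1), $\mathbb E\sum_jw_j^k\le V_k$.

The first lemma controls the prices. The weights $w_j^k$ change between iterations, which produces the terms in $\chi^k$. The last term recorded in Step 2 is there to cancel them.

**Lemma 1.** Let $y$ be any $[0,1]^m$-valued function of the scenario and the draws. Then

$$\sum_{k=1}^N\mathbb E\sum_je_j^k(y_j-y_j^k)\le\frac{V_N}4+\sum_{k=1}^N\Big(\langle\chi^k,x^{k-1}\rangle-\frac{S_k}2+\frac\theta5V_k\Big).$$

*Proof.* Fix a scenario and a row, and drop the index $j$. A row with $w^1=0$ contributes nothing, so assume $w^1>0$. Step 1 sets

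$$y^k=\Pi\Big(\frac{w^{k-1}y^{k-1}+e^k}{w^k}+\xi^k\Big),$$

where $\xi^k$ is the error of an average of $B$ independent numbers in $[-1,3]$. Given the earlier draws, the mean of $|\xi^k|$ is at most $2/\sqrt B\le\theta/5$.

The projection inequality, multiplied by $w^k$, gives

$$e^k(y-y^k)\le(w^ky^k-w^{k-1}y^{k-1})(y-y^k)+w^k|\xi^k|. \tag{6}$$

The first term on the right equals

$$w^ky^k(y-y^k)-w^{k-1}y^{k-1}(y-y^{k-1})+\frac{w^{k-1}}2\Big[(y^k)^2-(y^{k-1})^2-(\Delta y^k)^2\Big].$$

Since $y^0=0$, the first two terms telescope to $w^Ny^N(y-y^N)\le w^N/4$. Sum over the rows and take expectations, noting that $w^k$ is determined before $\xi^k$ is drawn. ∎

The second lemma controls the activities. Here the fee $\theta$ absorbs the sampling error, so no bound on the algorithm's own volume is needed.

**Lemma 2.** Let $x$ be a policy with volume $V$. Then

$$\sum_{k=1}^{N-1}\langle g^k,x-x^{k+1}\rangle\le\Big(36\ln\frac1\kappa+\frac{\varepsilon N}2\Big)V+37V_1-18V_N-\sum_{k=1}^N\Big(9D_k+\frac\theta5V_k\Big).$$

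*Proof.* Let $K(a,b)=a\ln(a/b)-a+b\ge0$. For each activity and history,

$$\frac{\hat g_i^k-\theta}{36}\,(x_i-x_i^{k+1})\le(x_i-x_i^{k+1})\ln\frac{x_i^{k+1}}{x_i^k}=K(x_i,x_i^k)-K(x_i,x_i^{k+1})-K(x_i^{k+1},x_i^k). \tag{7}$$

The inequality is an equality unless Step 3 truncates. If it does, the logarithm is at most $(\hat g_i^k-\theta)/36$ and $x_i-x_i^{k+1}=x_i-u_i\le0$.

We use three elementary bounds.

- Since $K(a,b)\ge(a-b)^2/(2\max\{a,b\})$, (5) gives $K(x_i^{k+1},x_i^k)\ge(\Delta x_i^{k+1})^2/(4x_i^k)$.
- Since $x_i\le u_i$, we have $K(x_i,x_i^1)\le x_i(\ln(1/\kappa)-1)+x_i^1$.
- Since $K(x_i,x_i^N/2)\ge0$, we have $K(x_i,x_i^N)\ge x_i^N/2-x_i\ln2$.

Summing (7) now yields

$$\sum_{k=1}^{N-1}\langle\hat g^k,x-x^{k+1}\rangle\le36V\ln\frac1\kappa+36V_1-18V_N-9\sum_{k=2}^ND_k+\theta\sum_{k=2}^N(V-V_k).$$

It remains to replace $\hat g^k$ by $g^k$. Given the earlier draws, $\hat g_i^k(h)$ differs from its mean by at most $4/\sqrt B\le2\theta/5$ in expected absolute value. Moreover $|x_i-x_i^{k+1}|\le x_i+2x_i^k$, and this bound is fixed before Step 2. Replacing $\hat g^k$ by its mean therefore costs at most $(2\theta/5)(V+2V_k)$.

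Once all draws are fixed, $x_i-x_i^{k+1}$ is a function of the history of date $t(i)$. So the conditional mean of $g_i^k$ can be replaced by $g_i^k$ itself at no cost.

The terms containing $\theta$ add up to at most

$$\tfrac75\theta NV+\theta V_1-\tfrac\theta5\sum_{k=1}^NV_k .$$

Since $7\theta/5\le\varepsilon/2$ and $\theta\le1$, the lemma follows. ∎

**Theorem 1.** For every problem of Section II, the policy $\bar x$ satisfies (2).

*Proof.* Fix a policy $x$ with volume $V$, and let $y_j=1_{\{(A\bar x)_j>0\}}$. Because $y^k\in[0,1]^m$, we have $F(x)\le\langle v^k,x\rangle$ for every $k$. Also,

$$N\,\mathbb EF(\bar x)=\sum_{k=1}^N\langle c-A^{\top}y,x^k\rangle .$$

Hence

$$N\big(F(x)-\mathbb EF(\bar x)\big)\le\sum_{k=1}^N\langle v^k,x-x^k\rangle+\sum_{k=1}^N\mathbb E\sum_je_j^k(y_j-y_j^k). \tag{8}$$

Using $v^0=c$ and $g^k+\chi^k=v^k+\Delta v^k$, summation by parts gives

$$\begin{aligned}\sum_{k=1}^N\langle v^k,x-x^k\rangle={}&\sum_{k=1}^{N-1}\Big(\langle g^k+\chi^k,x-x^{k+1}\rangle+\langle\Delta v^k,\Delta x^{k+1}\rangle\Big)\\&+\langle c,x-x^1\rangle+\langle\Delta v^N,x-x^N\rangle .\end{aligned}$$

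Insert this in (8) and apply Lemmas 1 and 2. The terms $\frac\theta5V_k$ cancel. By (1) and (5), the boundary terms satisfy

$$\langle c,x-x^1\rangle\le V+V_1,\qquad\langle\Delta v^N,x-x^N\rangle\le V+V_N,$$

$$\sum_{k=1}^{N-1}\langle\chi^k,x\rangle=\tfrac12\big\langle|A|^{\top}(y^{N-1})^2,x\big\rangle\le\frac V2,\qquad\langle\chi^N,x^{N-1}\rangle\le V_N .$$

The total coefficient of $V_N$ is $9/4-18<0$, so that term can be dropped. We obtain

$$N\big(F(x)-\mathbb EF(\bar x)\big)\le\Big(36\ln\frac1\kappa+\frac52+\frac{\varepsilon N}2\Big)V+38V_1+\sum_{k=1}^{N-1}C_k-\sum_{k=1}^N\Big(9D_k+\frac{S_k}2\Big), \tag{9}$$

where

$$C_k=\langle\Delta v^k,\Delta x^{k+1}\rangle+\langle\chi^k,x^{k-1}-x^{k+1}\rangle .$$

Both $|\Delta v^k|$ and $|\chi^k|$ are bounded entrywise by $|A|^{\top}|\Delta y^k|$. For $l\in\{k,k+1\}$, the Cauchy–Schwarz inequality and (1) give

$$\mathbb E\sum_{i,j}|A_{ji}|\,|\Delta y_j^k|\,|\Delta x_i^l|\le D_l^{1/2}\Big(\mathbb E\sum_jw_j^{l-1}(\Delta y_j^k)^2\Big)^{1/2}.$$

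Since $w^k\le2w^{k-1}$, it follows that

$$C_k\le2\sqrt{2D_{k+1}S_k}+\sqrt{D_kS_k}\le\frac{S_k}2+8D_{k+1}+D_k .$$

The last two sums in (9) therefore have a nonpositive total. Finally, $\ln(1/\kappa)\ge1$ and the choice of $N$ give $36\ln(1/\kappa)+5/2\le\varepsilon N/2$ and $38\le\varepsilon N$. Dividing (9) by $N$ proves (2). ∎

We next bound the work. Some care is needed, because the activities proposed by $\mathrm{Draw}$ depend on earlier random computations.

**Theorem 2.** For every activity $i$ and every history $h$ of date $t(i)$, computing $\bar x_i(h)$ takes in expectation at most

$$B\,(12B^2)^N=\kappa^{-O(\varepsilon^{-1}\log(1/\varepsilon))}$$

simulations. The expected time is at most this number times a polynomial in $T$, $m$ and $n$.

*Proof.* Consider the whole-tree algorithm, with Step 1 implemented by $\mathrm{Draw}$. Let $\mathcal G$ consist of the scenarios and rows drawn in Step 2 and the activities finally returned to Step 1. These determine every $x^k$ and $y^k$.

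Each call to $\mathrm{Draw}$ from Step 1 also has a *record*, which lists its nested proposals and acceptance decisions. Later steps use only the returned activity. Thus, given $\mathcal G$, the records are independent. Each has its distribution conditional on the policies and on its own returned activity.

In a rejection loop, the number of proposals is independent of the accepted value. After this conditioning it is therefore still geometric, with mean at most $4$. Given the proposals, each nested record again has its distribution conditional on its returned activity.

Now count calls in the fully unfolded recursion, charging again for each stored value whenever it is requested. This bounds the actual number of calls. Let $\alpha_k$, $\beta_k$ and $\gamma_k$ be the largest conditional expected counts for $\mathrm{Level}$, $\mathrm{Price}$ and $\mathrm{Draw}$ with index $k$. The maxima are over the arguments, over $\mathcal G$ and, for $\mathrm{Draw}$, over the returned activity.

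The count for $\mathrm{Level}$ with index $k$ depends only on $\mathcal G$ and on records from iterations before $k$. It is thus conditionally independent of any record that calls it, since such a record belongs to iteration $k$ or later. For $k\ge2$ this gives

$$\alpha_k\le1+\alpha_{k-1}+B\beta_{k-1},\qquad\gamma_k\le1+4(\gamma_{k-1}+\alpha_k),\qquad\beta_k\le1+\beta_{k-1}+B(\gamma_k+\alpha_k).$$

Let $M_k=\max\{\alpha_k,\beta_k,\gamma_k\}$, so that $M_1\le2+2B$. The inequalities yield, in order,

$$\alpha_k\le2BM_{k-1},\qquad\gamma_k\le9BM_{k-1},\qquad\beta_k\le12B^2M_{k-1}.$$

Hence $M_N\le(12B^2)^N$. Each call accounts for at most $B$ simulations and $B\cdot\mathrm{poly}(T,m,n)$ other operations. ∎

The guarantee used in Section III follows by rescaling.

**Corollary 1.** For problem (3), under the assumptions stated there, guarantee (4) is attained in expected time

$$\mathrm{poly}(T,m,n)\,(3+\bar U/\delta)^{O(\eta^{-1}\log(1/\eta))}.$$

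*Proof.* Measure activity $i$ by $L_ix_i$, and put $a_j=P_j(Hx)_j$. For each row, add an activity $\zeta_j\in[0,2P_j|b_j|]$ of date $T$. We have

$$-(a_j-P_jb_j)^+=\begin{cases}\max_{\zeta_j}\big[-(a_j-\zeta_j/2)^+\big], & b_j\ge0,\\[2pt] P_jb_j+\max_{\zeta_j}\big[\zeta_j/2-(a_j+\zeta_j/2)^+\big], & b_j<0.\end{cases}$$

In both cases some maximizer satisfies $\zeta_j\le2|a_j|$, and $\sum_j|a_j|\le\sum_iL_ix_i$.

Up to a constant in the objective, the enlarged problem has the form of Section II. It satisfies (1) and has $U\le\bar U$. Every original policy extends to one with the same value and with volume at most $3\,\mathbb E\sum_iL_ix_i$. Conversely, discarding $\zeta$ from an enlarged policy cannot lower its value.

Apply Theorems 1 and 2 with $\varepsilon=\eta/3$ and $\kappa=\min\{1/3,\delta/\bar U\}$. ∎

The same analysis covers concave objectives with no linear description, at a quasi-polynomial cost in simulations.

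**Theorem 3.** Suppose each scenario reveals a concave objective $\Gamma:\mathbb R^n\to\mathbb R$ with $|\Gamma(x)-\Gamma(x')|\le\|x-x'\|_1$. Then there is an algorithm satisfying

$$\mathbb E\,\Gamma(\bar x)\ge\mathbb E\,\Gamma(x)-3\varepsilon\big(\mathrm{Vol}(x)+\kappa U\big)\qquad\text{for every policy }x.$$

It uses at most $(1+nB)^N$ simulations, together with exact solutions of deterministic convex programs.

*Proof.* Put $c_i=1/3$, $A=\frac23I$ and $\varphi(e)=\frac12\sum_je_j-\frac13\Gamma(3e/2)$. Then (1) holds and $\Gamma(x)/3=c\cdot x-\varphi(Ax)$. All subgradients of the convex function $\varphi$ lie in $[0,1]^n$, so

$$\varphi(e)=\max_{y\in[0,1]^n}\big(y\cdot e-\varphi^*(y)\big).$$

In Step 1, let $y^k$ instead maximize

$$\sum_j\Big[(w_j^{k-1}y_j^{k-1}+e_j^k)\,y_j-\tfrac12w_j^ky_j^2\Big]-\varphi^*(y).$$

The optimality condition is (6) summed over $j$, with $\xi^k=0$ and with $\varphi^*(y^k)-\varphi^*(y)$ added on the left. Lemma 1 therefore holds with these terms added on its left side. If $y$ is a subgradient of $\varphi$ at $A\bar x$, exactly the same terms are added on the right of (8). Lemma 2 and the rest of the proof of Theorem 1 are unchanged.

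Let $Q_k$ be the largest number of simulations needed to compute $x^1,\dots,x^k$ for all activities along one scenario. Then $Q_1=0$ and $Q_{k+1}\le Q_k+nB(1+Q_k)$, which gives the stated bound. ∎

## VI. A Lower Bound

We now show that the exponent must grow linearly in $1/\varepsilon$. In the hard problems, a profit requires a chain of correct purchases. The first correct purchase is a secret shared among the scenarios.

**Theorem 4.** Let $\varepsilon\le1/60$, let $\lambda\ge1$ be an integer, and put $T=\lceil1/(12\varepsilon)\rceil-3$. There is a family of problems of Section II with horizon $T$, with $n\le T(8\lambda T)^{\lambda+1}$ activities and with all $u_i=1$, for which the following holds. Any algorithm that satisfies (2) on the whole family, with some $\kappa\le1/n$, makes on some member more than

$$\tfrac14(\lambda+1)^{T-1}$$

simulations in expectation before completing its decisions of date $0$.

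*Proof.* Choose a prime $q$ with $4\lambda T<q<8\lambda T$. Let $\mathcal P$ be the set of polynomials of degree at most $\lambda$ over the field $\mathbb F_q$. Put $\gamma=1/(2T)$.

*The exogenous process.* At each date $t=1,\dots,T$, an independent uniform element $Z_t\in\mathbb F_q\setminus\{0\}$ is revealed.

A member of the family assigns a polynomial $f_h\in\mathcal P$ to every sequence $h$ of fewer than $T$ such elements. Each nonempty sequence has a *secret* $s_{(h,z)}=f_h(z)$. We require $f_h(0)=s_h$ whenever both sides are defined.

Write $s_t=s_{(Z_1,\dots,Z_t)}$. The final secret $s_T$ is revealed at date $T$. No other secret is revealed.

*The control problem.* There is one row for each asset $(t,a)$, where $1\le t\le T$ and $a\in\mathbb F_q$.

For each $f\in\mathcal P$, activity $x_{t,f}$ is chosen at date $t-1$. It costs $\gamma$ and produces one unit of asset $(t,f(Z_t))$. If $t\ge2$, it also consumes one unit of asset $(t-1,f(0))$.

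A last activity, of date $T$, sells asset $(T,s_T)$ at price $1$. Shortfalls cost $1$ per unit. Let $\Phi$ be the resulting profit. The objective is $F=\mathbb E\Phi/3$, which satisfies (1).

*A good policy.* After observing $h=(Z_1,\dots,Z_{t-1})$, use one unit of the activity indexed by $f_h$. Sell one unit at the end. No shortfall occurs, so $\Phi=1/2$, and the volume is $T+1$. Since $\kappa U\le1$, guarantee (2) requires

$$\mathbb EF(\bar x)\ge\tfrac16-\varepsilon(T+2)>\tfrac1{12}. \tag{10}$$

*Profit requires the correct first purchase.* Bound the shortfall charges from below by the sum of the net consumptions of the assets $(t,s_t)$. The sale then cancels, leaving

$$\Phi\le\sum_{t,f}x_{t,f}\Big(1_{\{f(Z_t)=s_t\}}-1_{\{t\ge2,\ f(0)=s_{t-1}\}}-\gamma\Big).$$

Condition on $h=(Z_1,\dots,Z_{t-1})$ and on the decisions of date $t-1$. If $f\ne f_h$, the two polynomials agree at $Z_t$ with probability at most $\lambda/(q-1)\le\gamma/2$. The mean coefficient of $x_{t,f}$ is then at most $-\gamma/2$. If $f=f_h$, the coefficient is $-\gamma$ for $t\ge2$ and $1-\gamma$ for $t=1$. Every randomized policy therefore satisfies

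$$\mathbb E\Phi\le\mathbb E\Big[x_{1,f_\emptyset}-\frac\gamma2\sum_{f\in\mathcal P}x_{1,f}\Big]. \tag{11}$$

*Few simulations reveal nothing about that purchase.* Draw the member of the family at random. Take $f_\emptyset$ uniform in $\mathcal P$. Then, working down the tree, take each $f_h$ independently and uniformly subject to $f_h(0)=s_h$.

We claim the following for any nonempty sequence $h$ of length $T-\ell$. For a fixed set of fewer than $(\lambda+1)^\ell$ full-length extensions of $h$, the joint distribution of their secrets given $s_h$ does not depend on $s_h$.

For $\ell=0$ the set is empty. For $\ell\ge1$, call a child $(h,z)$ *heavy* if at least $(\lambda+1)^{\ell-1}$ members of the set extend it. At most $\lambda$ children are heavy. Given the secrets of the children, their subtrees are independent. By induction, the conditional distribution of the selected secrets depends only on the secrets of the heavy children. These are values of $f_h$ at no more than $\lambda$ distinct nonzero points, so they are independent and uniform whatever $f_h(0)$ is. This proves the claim.

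Let $Q=(\lambda+1)^{T-1}$. Applying the claim to the sequences of length one shows that any fixed set of fewer than $Q$ final secrets is independent of $f_\emptyset$.

The same holds for adaptive sampling. Each simulation reveals one final secret. Fix the algorithm's own randomness and the simulator's draws of the $Z_t$. Any given transcript of fewer than $Q$ simulations then occurs exactly when a fixed set of fewer than $Q$ final secrets takes specified values. Its probability does not depend on $f_\emptyset$.

*Conclusion.* Suppose that on every member, the algorithm makes at most $Q/4$ simulations in expectation at date $0$. Let $E$ be the event that it makes fewer than $Q$. By Markov's inequality, $\mathbb P(E^c)\le1/4$.

The vector $(\bar x_{1,f}1_E)_{f\in\mathcal P}$ is independent of $f_\emptyset$. The contribution of $E$ to the right side of (11) is therefore

$$\Big(q^{-(\lambda+1)}-\frac\gamma2\Big)\,\mathbb E\sum_f\bar x_{1,f}1_E\le0 .$$

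On $E^c$ the integrand is at most $1$. Averaged over the family, $\mathbb E\Phi\le1/4$, and so $\mathbb EF(\bar x)\le1/12$. This contradicts (10). ∎

For $\lambda=1$ we have $n\le\varepsilon^{-3}$. Take $\kappa=\varepsilon^3$, and consider problems with at most $\varepsilon^{-3}$ activities. Theorems 1, 2 and 4 place the worst-case expected number of simulations needed for (2) between

$$2^{1/(12\varepsilon)-6}\qquad\text{and}\qquad 2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}.$$

Letting $\lambda$ grow shows that no bound on the total number of simulations can depend on $\varepsilon$ alone.

## VII. Conclusions

With bounded prices, continuous decisions and a conditional simulator, multi-asset linear control over any finitely supported information process admits a polynomial-time approximation scheme in the sense of (2). The scheme needs no value function approximation and no independence assumption. Its cost is exponential in $1/\varepsilon$, and Theorem 4 shows that this cannot be avoided.

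These are complexity results. The constants are far too large for direct use, and we report no experiments. Integer decisions and general hard constraints without a bounded shortfall price are not covered. The best dependence on $\kappa$ for fixed $\varepsilon$ also remains open.

## References

[1] J. Nascimento and W. Powell, "An optimal ADP algorithm for a high-dimensional stochastic control problem," in *Proc. IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning*, 2007.

[2] J. Nascimento and W. B. Powell, "An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[3] H. Liang, J. Cheng, S. R. Sinclair, and Y. Du, "Is pure exploitation sufficient in exogenous MDPs with linear function approximation?" arXiv:2601.20694, 2026.

[4] G. Lan, "Complexity of stochastic dual dynamic programming," *Mathematical Programming*, vol. 191, 2022.

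[5] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713, 2026.

[6] P. Barros and V. Guigues, "Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations," arXiv:2606.10161, 2026.

[7] C. Swamy and D. B. Shmoys, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM Journal on Computing*, vol. 41, 2012.

[8] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Mathematical Programming*, vol. 187, 2021.

[9] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys, "Approximation algorithms for stochastic inventory control models," *Mathematics of Operations Research*, vol. 32, pp. 284–302, 2007.

[10] D. A. Goldberg and Y. Chen, "Polynomial time algorithm for optimal stopping with fixed accuracy," arXiv:1807.02227.

[11] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

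[12] S. Cetin, Y. Chen, D. A. Goldberg, and Y. Zhang, "Online stochastic packing with general correlations," preprint, 2025.

[13] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoretical Computer Science*, vol. 381, 2007.

[14] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. ACM Symposium on Theory of Computing*, 2017.

[15] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," in *Advances in Neural Information Processing Systems*, 2023.

[16] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[17] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos, "Space efficient approximation to maximum matching size from uniform edge samples," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.

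[18] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, 1979.

[19] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, 1992.
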